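\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{As}{Assumption}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Alg}{Algorithm}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bI}{\mathbb I}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\pG}{\bar\Gamma}

\begin{document}

\title{Generic Recovery of Functional Periodic ARMA Processes from Pooled Covariances}
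\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a periodic time series is analysed as if it were stationary, its lagged covariances are averaged over the seasons. For scalar periodic ARMA models this pooling cannot generally be undone. We show that for functional data it generically can. Consider causal and invertible functional periodic ARMA models of period $T$ and orders $p\ge1$, $q\ge0$, with Hilbert-Schmidt coefficients on an infinite-dimensional Hilbert space. For a dense $G_\delta$ set of parameters, the first $2Tp+q$ pooled covariance operators determine all seasonal operators and innovation covariances up to a cyclic shift, among models of at most the same period and orders. In finite dimension $d$, the same holds for almost every parameter if $q<p$ and $d>2T(2q+1)$, and an explicit algorithm returns the autoregressive operators and seasonal covariances. Recovery fails for almost every parameter if $(2(p-q)-1)d<2p+1$, in particular if $d=1$ or $q\ge p$.
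\end{abstract}

\noindent{\small\textit{MSC 2020 subject classifications:} 62M10, 62R10, 93B30}

\noindent{\small\textit{Keywords:} functional time series; hidden periodicity; identifiability; PARMA}

\section{Introduction}

Much of functional time series analysis is built on lagged covariance operators. They underlie principal component analysis, linear prediction and Yule-Walker estimation; see \citet{Bosq} and \citet{HK}. Their usual estimators average along the whole record, which presumes that the dependence structure does not change over time.

Many series follow a weekly or annual rhythm instead. Periodically correlated sequences go back to \citet{Glad}, and periodic autoregressions were developed by \citet{Pagano} and \citet{Trout}. For Hilbert space versions, see \citet{SH} and \citet{KKM}. Recently, \citet{KP} introduced functional periodic ARMA (fPARMA) processes,
\begin{equation}\label{model}
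X_k=\sum_{i=1}^p\phi_{i,k}(X_{k-i})+\sum_{j=1}^q\psi_{j,k}(\varepsilon_{k-j})+\varepsilon_k,\qquad k\in\bZ,
\end{equation}
in which the operators and the innovation covariances have period $T$ in $k$. They derived the covariance structure and studied estimators based on complete cycles.

An analyst who ignores the period estimates the averages of the lagged covariances over the $T$ seasons. We call these the \emph{pooled covariances}. They are also the second moments of short fragments whose starting seasons are unknown and uniformly distributed. The closest earlier work is that of \citet{TG}, continued by \citet{Osborn}. They showed that the pooled covariances of a scalar periodic model are those of a stationary ARMA model, and studied the cost of mistaking one for the other. The scalar model cannot be read off its stationary disguise, as Example~\ref{ex:scalar} illustrates. Multivariate work on estimation and identification, including \citet{BU}, \citet{DJ} and, for incomplete observations, \citet{Reiter}, starts from moments that are resolved by season. We know of no result that recovers a periodic ARMA model from its pooled covariances.

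This article asks whether pooling can be undone when the observations are curves. The position of the first season is always lost. We prove that in infinite dimension nothing else is lost, for every period, all orders $p\ge1$ and $q\ge0$, and a Baire-generic causal and invertible model with Hilbert-Schmidt coefficients. Here the competing models have at most the same period and orders. The first $2Tp+q$ lags suffice. In large finite dimension the answer is different: almost every model can be recovered if $q<p$, and almost none if $q\ge p$.

There are two mechanisms. Pooling preserves each Fourier coefficient of each Floquet solution up to a scalar. If $q<p$, the symmetry of the covariance kernel gives \emph{linear} equations for the ratios of these scalars, and in high dimension the equations determine them. If $q\ge p$, there are no such equations. Positivity then takes their place, provided that the noise has low rank, and such models are dense in infinite dimension.

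Several tools are borrowed. The first step is the realization method of \citet{HoK}. The rigidity of tall transfer functions is an idea of \citet{AD}, and generic identifiability from incomplete second moments appears in the mixed frequency work of \citet{ADF}. Losing one scalar per frequency is familiar from multi-reference alignment \citep{BE}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:model} defines recoverability. The main results are in Section~\ref{sec:main}. Section~\ref{sec:finite} develops the finite-dimensional recovery on which they rest. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\cH$ be a real separable Hilbert space of dimension $d\le\infty$ with orthonormal basis $(e_\nu)$. We write $P_m$ for the orthogonal projection onto $E_m=\operatorname{span}(e_1,\dots,e_m)$, $\bI$ for the identity, and $x\otimes y=\langle x,\cdot\rangle y$. Hilbert-Schmidt is abbreviated H-S. For complex matrices, $\top$ is the transpose without conjugation and $\ast$ is the adjoint. Integers $T\ge2$, $p\ge1$ and $q\ge0$ are fixed, and $\omega=\exp(2\pi\mathrm i/T)$.

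\subsection{Periodic correlatedness and pooling}

A centered, square-integrable process $(X_k)\subset\cH$ has the covariance kernel $\Gamma(k,\ell)=\mathbb E(X_\ell\otimes X_k)$, which is $\mathbb E X_kX_\ell^\top$ for $d<\infty$. The process is \emph{periodically correlated} with period $T$ ($T$-PC) if $\Gamma(k+T,\ell+T)=\Gamma(k,\ell)$. Its \emph{pooled covariance operators} are
\[
\pG(h)=\frac1T\sum_{s=1}^T\Gamma(s+h,s),\qquad h\in\bZ.
\]
They are the lagged covariances of the weakly stationary process obtained by a uniform random shift of time \citep[cf.][]{Hurd}.

\section{The fPARMA model and its rivals}\label{sec:model}

\subsection{Model formulation}

In \eqref{model}, let the $\varepsilon_k$ be centered and uncorrelated at distinct times, with covariance operators $\Sigma_k$. The companion operator $\Phi_k$ on $\cH^p$ maps $(x_1,\dots,x_p)$ to $(\sum_i\phi_{i,k}x_i,x_1,\dots,x_{p-1})$. The model is \emph{causal} if $\bPhi=\Phi_T\cdots\Phi_1$ has spectral radius less than one. It is \emph{invertible} if $q=0$ or the same condition holds for the coefficients $-\psi_{j,k}$.

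Let $\Theta(T,p,q)$, or briefly $\Theta$, be the set of causal and invertible $T$-periodic parameters $\theta=(\phi,\psi,\Sigma)$ with H-S coefficients and nonnegative trace class $\Sigma_k$. Leading coefficients may vanish, so lower orders are included. We use the H-S norm for the coefficients and the trace norm for the $\Sigma_k$. Then $\Theta$ is open in a complete metric space, and is therefore a Baire space. A property is \emph{generic} if it holds on a dense $G_\delta$ set when $d=\infty$, and Lebesgue almost everywhere when $d<\infty$.

The causal solution of \eqref{model} is a linear process whose coefficients decay geometrically, locally uniformly in $\theta$. Hence $\Gamma(k,\ell)$ is trace norm continuous in $\theta$. It satisfies the Yule-Walker equations
\begin{equation}\label{YW}
\Gamma(k,\ell)=\sum_{i=1}^p\phi_{i,k}\Gamma(k-i,\ell),\qquad k-\ell>q.
\end{equation}

\subsection{Recoverability}

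We allow a wide class of competitors. They need not be causal or invertible, and their coefficients need not be compact.

\begin{Def}\label{def:rival}
A \emph{structure of period $T'$} is a pair $(\phi,\Gamma)$ satisfying \eqref{YW}, where the $\phi_{i,k}$ are bounded and $T'$-periodic and $\Gamma$ is the kernel of a $T'$-PC process. Its \emph{shifts} are the structures $(\phi_{i,k+\tau},\Gamma(k+\tau,\ell+\tau))$, $\tau\in\bZ$. A \emph{rival} of a structure of period $T$ is a structure $(\phi',\Gamma')$ of some period $T'\le T$ with
\begin{equation}\label{lags}
\pG'(h)=\pG(h),\qquad 0\le h<2Tp+q.
\end{equation}
A structure of period $T$, or a parameter $\theta$ generating it, is \emph{recoverable} if all its rivals are shifts of it.
\end{Def}

\begin{Rem}\label{rem:innov}
For $\theta\in\Theta$, put $U_k=X_k-\sum_i\phi_{i,k}(X_{k-i})$. By invertibility, the coordinates of $(U_\ell)_{\ell\le k}$ and of $(\varepsilon_\ell)_{\ell\le k}$ span the same closed subspace of $L^2$. Thus $\varepsilon_k$ is the linear innovation of $U_k$. Consequently $(\phi,\Gamma)$ determines $\Sigma_k$ and the cross-covariances $\psi_{j,k}\Sigma_{k-j}$. It determines $\theta$ if all $\Sigma_k$ are injective.
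\end{Rem}

\begin{Ex}\label{ex:scalar}
Let $d=1$, $T=2$, $p=1$, $q=0$, and write $C_k=\Gamma(k,k)$. Then
\[
2\pG(0)=C_1+C_2,\qquad 2\pG(1)=\phi_{1,1}C_2+\phi_{1,2}C_1,\qquad \pG(h+2)=\phi_{1,1}\phi_{1,2}\pG(h)
\]
for $h\ge0$. The whole pooled sequence carries three numbers, and the model has four parameters.
\end{Ex}

\section{Identification from pooled covariances}\label{sec:main}

We begin with the functional case.

\begin{Theo}\label{th:inf}
Let $d=\infty$. For all $T\ge2$, $p\ge1$ and $q\ge0$, the recoverable parameters form a dense $G_\delta$ subset of $\Theta$.
\end{Theo}

In finite dimension the moving average order matters.

\begin{Theo}\label{th:fin}
Let $d<\infty$.
\begin{itemize}
\item[\textnormal{(a)}] If $q<p$ and $d>2T(2q+1)$, then almost every $\theta\in\Theta$ is recoverable.
\item[\textnormal{(b)}] If $(2(p-q)-1)d<2p+1$, then almost every $\theta\in\Theta$ lies on a nonconstant curve in $\Theta$ along which all $\pG(h)$ are constant, and is not recoverable.
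\end{itemize}
\end{Theo}

For $2T(2q+1)<d<\infty$, generic recovery is therefore possible if and only if $q<p$. The next result returns to the operators in \eqref{model} and shows that recovery is continuous.

\begin{Cor}\label{cor}
Let $d=\infty$, or let $q<p$ and $d>2T(2q+1)$. For generic $\theta\in\Theta$ the following holds.
\begin{itemize}
\item[\textnormal{(a)}] If $\theta'\in\Theta(T',p,q)$ with $T'\le T$ satisfies \eqref{lags}, then $T'=T$ and, for some $\tau$,
\[
\phi'_{i,k}=\phi_{i,k+\tau},\qquad\psi'_{j,k}=\psi_{j,k+\tau},\qquad\Sigma'_k=\Sigma_{k+\tau}\qquad\text{for all }i,j,k.
\]
\item[\textnormal{(b)}] Let $(\phi^N,\Gamma^N)$ be structures of period at most $T$ with uniformly bounded coefficients. Suppose that $\pG^N(h)\to\pG(h)$ in trace norm for $0\le h<2Tp+q$. Then, after suitable shifts, $\Gamma^N(k,\ell)\to\Gamma(k,\ell)$ in trace norm and $\phi^N_{i,k}\to\phi_{i,k}$ in the weak operator topology.
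\end{itemize}
\end{Cor}

\begin{Ex}
\citet{KP} illustrate their model by daily electricity curves with $T=7$, $p=3$ and $q=1$. For a generic element of $\Theta(7,3,1)$, the pooled covariances at lags $0,\dots,42$ determine the operators of all seven weekdays, except for which day is Monday. This holds for curves and in every dimension $d\ge43$. For weekly autoregressions of any order, $d\ge15$ suffices.
\end{Ex}

\begin{Rem}\mbox{}
\begin{itemize}
\item[(a)] Genericity is needed. If $\phi$ and $\psi$ do not depend on the season, then $\pG$ depends on the $\Sigma_k$ only through their average.
\item[(b)] A bound on the period is needed. Multiplying the $\Sigma_k$ by $1/2$ and $3/2$ in alternate cycles gives a model of period $2T$ with the same $\pG$.
\item[(c)] An autoregressive part is needed. For $p=0$, the stationary kernel $\pG(k-\ell)$ is always a rival.
\end{itemize}
\end{Rem}

\section{Recovery in finite dimension}\label{sec:finite}

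In this section $d<\infty$, $n=pd$, $r=p-q$, and $(\phi,\Gamma)$ is a structure of period $T$ with causal $\phi$.

\subsection{Recovery procedure}

\begin{As}\label{as1}
$\bPhi$ has $n$ distinct nonzero eigenvalues $\mu_1^T,\dots,\mu_n^T$.
\end{As}

The solutions on $\bZ$ of
\begin{equation}\label{hom}
x(k)=\sum_{i=1}^p\phi_{i,k}x(k-i)
\end{equation}
then have a basis of \emph{Floquet solutions} $x_j(k)=\mu_j^kv_j(k)$, with $T$-periodic $v_j\colon\bZ\to\bC^d$. Any $p$ consecutive values determine a unique solution. By \eqref{YW} and periodicity, there are unique $T$-periodic $w_j\colon\bZ\to\bC^d$ such that, with $y_j(\ell)=\mu_j^{-\ell}w_j(\ell)$,
\begin{equation}\label{F}
\Gamma(k,\ell)=\sum_{j=1}^nx_j(k)y_j(\ell)^\top,\qquad k-\ell>q-p.
\end{equation}
With the index $a$ taken modulo $T$, write
\[
v_j(k)=\sum_a\omega^{ak}v_{ja},\qquad w_j(\ell)=\sum_a\omega^{-a\ell}w_{ja},\qquad z_{ja}=\mu_j\omega^a.
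\]
The $Tn$ numbers $z_{ja}$ are distinct. Averaging \eqref{F} gives
\begin{equation}\label{pool}
\pG(h)=\sum_{j,a}z_{ja}^h\,v_{ja}w_{ja}^\top,\qquad h>q-p.
\end{equation}
Let $Z=\operatorname{diag}(z_{ja})$. Let $\cV$ and $\cW$ be the $Tn\times Tn$ matrices with columns $(z_{ja}^iv_{ja})_{0\le i<Tp}$ and $(z_{ja}^iw_{ja})_{0\le i<Tp}$. Then
\begin{equation}\label{hankel}
H_e:=\big(\pG(q+e+i+i')\big)_{0\le i,i'<Tp}=\cV Z^{q+e}\cW^\top,\qquad e=0,1.
\end{equation}
These two matrices involve only the lags in \eqref{lags}.

\begin{As}\label{as2}
$\cV$ and $\cW$ are invertible.
\end{As}

Under this assumption, \eqref{hankel} reveals each product $v_{ja}w_{ja}^\top$, but not the scale of its two factors. If $q<p$, however, \eqref{F} applies to both $\Gamma(k,\ell)$ and $\Gamma(\ell,k)=\Gamma(k,\ell)^\top$ near the diagonal. Therefore
\begin{equation}\label{S}
\sum_j\big(x_j(k)y_j(\ell)^\top-y_j(k)x_j(\ell)^\top\big)=0,\qquad|k-\ell|<r.
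\end{equation}
Put $k=\ell+h$, multiply by $\omega^{-\ell}$ and average over $\ell$. This shows that $g_{ja}\equiv1$ solves the linear system
\begin{equation}\label{R}
\sum_{j,a}g_{ja}\big(z_{ja}^h\,v_{ja}w_{j,a-1}^\top-z_{j,a-1}^{-h}\,w_{j,a-1}v_{ja}^\top\big)=0,\qquad|h|<r.
\end{equation}

\begin{As}\label{as3}
$q<p$, and every solution $g\in\bC^{Tn}$ of \eqref{R} is constant.
\end{As}

The assumptions do not depend on how the Floquet solutions are ordered or scaled, or on the choice of the roots $\mu_j$.

\begin{Alg}[Recovery from pooled covariances]\label{alg}\mbox{}
\begin{enumerate}
\item Diagonalize $H_1H_0^{-1}=\cV^\circ Z(\cV^\circ)^{-1}$, and label the eigenvalues as $z_{ja}=\mu_j\omega^a$.
\item Put $(\cW^\circ)^\top=Z^{-q}(\cV^\circ)^{-1}H_0$. Let $v_{ja}^\circ,w_{ja}^\circ\in\bC^d$ be the top blocks of the columns of $\cV^\circ,\cW^\circ$.
\item Solve \eqref{R} with $v^\circ,w^\circ$ in place of $v,w$, and scale the solution so that $\prod_ag_{1a}=1$.
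\item Put $c_{j0}=1$ and $c_{ja}=g_{j1}\cdots g_{ja}$. Using the Fourier coefficients $c_{ja}v_{ja}^\circ$ and $c_{ja}^{-1}w_{ja}^\circ$, return $\phi$ from \eqref{hom} and $\Gamma$ from \eqref{F}.
\end{enumerate}
\end{Alg}

\subsection{Validity}

\begin{Prop}\label{pr:alg}
Under Assumptions \ref{as1}--\ref{as3}, $(\phi,\Gamma)$ is recoverable, and Algorithm~\ref{alg} returns one of its shifts.
\end{Prop}

\begin{Prop}\label{pr:gen}
Assumptions \ref{as1} and \ref{as2} hold for almost every $\theta\in\Theta$. If $q<p$ and $d>2T(2q+1)$, so does Assumption~\ref{as3}.
\end{Prop}

For $p=1$ and $q=0$, the bound on $d$ is optimal for Assumption~\ref{as3}. Indeed, \eqref{R} then has rank at most $d(d-1)/2$, which is less than $Td-1$ when $d\le2T$.

\subsection{Innovations of low rank}

For $q\ge p$ we use models driven by a standard white noise $(\zeta_k)\subset\bR^\rho$,
\begin{equation}\label{lowrank}
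X_k=\sum_{i=1}^p\phi_{i,k}X_{k-i}+\sum_{i=0}^qB_{i,k-i}\,\zeta_{k-i},
\end{equation}
where $B_{i,s}\in\bR^{d\times\rho}$ is $T$-periodic in $s$. For $\rho<d$ their innovations are singular, so they lie in a null set that Theorem~\ref{th:fin}\,(b) leaves out.

\begin{Prop}\label{pr:low}
Let $q\ge p$, $Q=Tp+q-p$ and $d\ge(Q+1)T\rho$. For almost every $(\phi,B)$ with causal $\phi$, the structure generated by \eqref{lowrank} is recoverable.
\end{Prop}

\section{Proofs}\label{sec:proofs}

We treat finite dimension first and then pass to $d=\infty$.

\begin{Lem}\label{lem:rival}
Let Assumptions \ref{as1} and \ref{as2} hold. Every rival has $T'=T$ and a representation \eqref{F} with the same $\mu_j$ and with
\[
v'_{ja}=c_{ja}v_{ja},\qquad w'_{ja}=c_{ja}^{-1}w_{ja}
\]
for some $c_{ja}\ne0$. In particular, $\phi'$ is causal and $\pG'=\pG$ at all lags. If $c_{ja}/c_{j,a-1}$ does not depend on $(j,a)$, then for some $\tau$ we have $\phi'_{i,k}=\phi_{i,k+\tau}$, and $\Gamma'(k,\ell)=\Gamma(k+\tau,\ell+\tau)$ for $k-\ell>q-p$.
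\end{Lem}

\begin{proof}
Define $F$ on $(\bC^n)^{T'}$ by $(F\xi)_s=\Phi'_s\xi_{s-1}$, with $s$ modulo $T'$. Let $K$ have the blocks $K_s=(\Gamma'(s-i,s-q))_{0\le i<p}$, and let $J\xi$ be the average of the top $d$-blocks of the $\xi_s$. By \eqref{YW}, $\pG'(q+h)=JF^hK$ for $h\ge0$. Hence $H_e=\mathcal JF^e\mathcal K$, where $\mathcal J$ has block rows $JF^i$ and $\mathcal K$ has block columns $F^iK$, $0\le i<Tp$.

Since $H_0$ has rank $Tn$ and $T'\le T$, we get $T'=T$, and $\mathcal J,\mathcal K$ are invertible. So $F$ is similar to $H_1H_0^{-1}=\cV Z\cV^{-1}$. The $T$th power of $F$ is block diagonal, and each block has the characteristic polynomial of $\bPhi'$. Thus $\bPhi'$ has the eigenvalues $\mu_j^T$, and \eqref{F}--\eqref{hankel} apply to the rival. The columns of $\cV$ and $\cV'$ are eigenvectors of $H_1H_0^{-1}$, whose spectrum is simple. Therefore $\cV'=\cV\operatorname{diag}(c_{ja})$, and \eqref{hankel} gives $\cW'=\cW\operatorname{diag}(c_{ja})^{-1}$.

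A common ratio $c_{ja}/c_{j,a-1}$ is a $T$th root of unity $\omega^\tau$, because the product over $a$ equals one. In that case $v'_j(k)=c_{j0}v_j(k+\tau)$ and $w'_j(\ell)=c_{j0}^{-1}w_j(\ell+\tau)$. The Floquet solutions determine the coefficients in \eqref{hom}, so the last claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:alg}}]
A rival satisfies \eqref{R} with its own vectors and $g\equiv1$. By Lemma~\ref{lem:rival}, this says that $g_{ja}=c_{ja}/c_{j,a-1}$ solves \eqref{R} for the true vectors. So $g$ is constant. As $q<p$, the lemma covers all $k\ge\ell$, and the rival is a shift.

In Algorithm~\ref{alg} we have $v_{ja}=b_{ja}v^\circ_{ja}$ and $w_{ja}=b_{ja}^{-1}w^\circ_{ja}$ for some $b_{ja}\ne0$. The solutions in Step 3 are the multiples of $(b_{ja}/b_{j,a-1})$, and the scaling leaves a factor $\omega^\tau$. Hence $c_{ja}=\omega^{a\tau}b_{ja}/b_{j0}$, which yields the shift by $\tau$.
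\end{proof}

\medskip
To prove genericity we allow complex parameters. Let $\mathcal U$ be the set of complex $T$-periodic $\phi$ for which $\bPhi$ has $n$ distinct eigenvalues in $\{0<|z|<1\}$. Call $(\mu,v)$ \emph{regular} if the $\mu_j^T$ are distinct points of this punctured disc and the $n$ vectors $(x_j(k-i))_{0\le i<p}$ are independent for each $k$. Through \eqref{hom}, a regular pair determines some $\phi\in\mathcal U$ holomorphically. Conversely, $(\mu,v)$ can locally be chosen holomorphic in $\phi$.

Fix a partition of $\{1,\dots,n\}$ into sets $J_1,\dots,J_d$ of size $p$. For given $\mu$ as above, the choice $v_j\equiv e_\nu$ for $j\in J_\nu$ is regular by the Vandermonde determinant. Hence all $v$ outside a proper algebraic set are regular. In the same way,
\begin{equation}\label{vdm}
\cV\text{ is invertible if each $v_{ja}$, $j\in J_\nu$, is a nonzero multiple of }e_\nu,
\end{equation}
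and likewise for $\cW$.

A \emph{rank condition} is a property which locally states that a holomorphic matrix has at least a given rank.

\begin{Lem}\label{lem:gen}
Almost every real causal $\phi$ lies in $\mathcal U$. A rank condition on $\mathcal U\times\bC^m$ that holds at one point holds at almost every real point.
\end{Lem}

\begin{proof}
The set of complex causal $\phi$ is open. It is connected through the paths $t^i\phi_{i,k}$, $0\le t\le1$, which multiply the eigenvalues of $\bPhi$ by $t^T$. We obtain $\mathcal U$ by removing the zeros of a nonzero polynomial. This gives the first claim, and shows that $\mathcal U$ is connected. By the identity theorem, the interior of the set where the condition fails is both open and closed, hence empty. Near each real point, that set thus lies in the zero set of a nonzero holomorphic function, whose real zeros are null.
\end{proof}

For $\phi\in\mathcal U$, let $\cA$ be the doubly infinite matrix with $(\cA x)(k)=x(k)-\sum_i\phi_{i,k}x(k-i)$. It has a lower triangular inverse that decays geometrically off the diagonal. Multiplication on the right by $\cA^\top$ or its inverse preserves the property of vanishing for $k-\ell>q$. Hence
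\[
\Gamma\longmapsto\Lambda=\cA\,\Gamma\cA^\top
\]
is a linear bijection from the symmetric periodic kernels satisfying \eqref{YW} onto the symmetric periodic kernels vanishing for $|k-\ell|>q$. For a model \eqref{model}, $\Lambda$ is the kernel of the moving average part.

The map $(\psi,\Sigma)\mapsto\Lambda$ is polynomial, acts between spaces of equal dimension, and has a bijective derivative at $\psi=0$, $\Sigma_k=\bI$. It is therefore a local diffeomorphism off a null set, and preimages of null sets are null. So we may use $(\phi,\Lambda)$ as the parameter.

\begin{Lem}\label{lem:curve}
Let $q<p$, let $(\mu,v)$ be regular, and let $w$ solve \eqref{S}. If $(\dot v,\dot w)$ solves the linearization of \eqref{S} at $(v,w)$, then there is a holomorphic curve $(\phi(t),\Lambda(t))$, for small $t$, with Floquet data $\mu$, $v+t\dot v$ and $w+t\dot w+O(t^2)$.
\end{Lem}

\begin{proof}
Given a solution of \eqref{S}, define $\Gamma(k,\ell)$ by \eqref{F} for $k-\ell>-r$, and by transposition for $k-\ell<r$. Equation \eqref{S} says that the two definitions agree, and \eqref{YW} holds. Thus, for each regular $(\mu,v)$, the solutions $w$ correspond linearly and bijectively to the kernels $\Lambda$.

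It follows that the linear system \eqref{S} for $w$ has constant rank along $v+t\dot v$. Every solution at $t=0$ therefore extends holomorphically. Let $w^1(t)$ extend $w$. Then $\dot w-\dot w^1(0)$ is a solution at $t=0$; let $w^2(t)$ extend it. The curve $w^1(t)+tw^2(t)$ has the required expansion.
\end{proof}

Our example for Assumption~\ref{as3} consists of $d$ weakly coupled scalar autoregressions. In the scalar case we write $\alpha_j,\gamma_j$ for $v_j,w_j$. On $\bC^p\times\bC^p$, let $[(x,y),(x',y')]=x^\top y'-y^\top x'$.

\begin{Lem}\label{lem:scalar}
Let $d=1$ and $q=0$, and let $\mu_1,\dots,\mu_p\in(0,1)$ be distinct. There is a complex parameter with these $\mu_j$ such that the vectors $\xi_k=(\mu_j^k\alpha_j(k),\mu_j^{-k}\gamma_j(k))_j\in\bC^{2p}$ and the Fourier coefficients have the following properties.
\begin{itemize}
\item[\textnormal{(i)}] $[\xi_k,\xi_\ell]=0$ for $|k-\ell|<p$, and any $2p$ consecutive $\xi_k$ are independent.
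\item[\textnormal{(ii)}] All $\alpha_{ja}$ and $\gamma_{ja}$ are nonzero.
\item[\textnormal{(iii)}] If a $T$-periodic scalar sequence $\lambda$ satisfies $(\lambda\alpha_1)_a/\alpha_{1a}=(\lambda\gamma_1)_{a-1}/\gamma_{1,a-1}$ for all $a$, then $\lambda$ is constant.
\end{itemize}
In \textnormal{(iii)}, the products $\lambda\alpha_1$ and $\lambda\gamma_1$ are expanded like $v_j$ and $w_j$, respectively.
\end{Lem}

\begin{proof}
Here $\Lambda=\operatorname{diag}(\sigma_k)$. First take all $\alpha_j\equiv1$. The impulse response then has generating function
\[
f(z)=\sum_mf_mz^m=\prod_j(1-\mu_jz)^{-1}=\sum_j\frac{b_j}{1-\mu_jz},\qquad b_j\ne0,
\]
and $\gamma_j(\ell)=b_j\sum_{m\ge0}\mu_j^mf_m\sigma_{\ell-m}$. The map $\sigma\mapsto\gamma_j$ is a circulant with eigenvalues $b_jf(\mu_j\omega^a)\ne0$. It remains bijective for $\alpha$ near this point. There the maps $(\alpha,\sigma)\mapsto(\alpha_j,\gamma_j)$ are open, so preimages of dense open sets are dense and open.

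Properties (ii) and (iii) are Zariski open conditions on the pairs $(\alpha_j,\gamma_j)$. They can be met: let $\alpha_1$ be the indicator of $T\bZ$, and let $\gamma_1$ have no zero values or Fourier coefficients. The equation in (iii) then reads $\lambda\gamma_1=\lambda(0)\gamma_1$. Hence we can choose regular $\alpha$ and $\sigma$ satisfying (ii) and (iii), with all $\sigma_k\ne0$.

The first part of (i) is \eqref{S}. Next, $(\cA\Gamma)(k,k)=\sigma_k$, while $\cA$ annihilates the right side of \eqref{F}. In these two computations only the entry $(k-p,k)$ differs, which gives $\sigma_k=-\phi_{p,k}[\xi_k,\xi_{k-p}]$. The matrix of brackets of $2p$ consecutive vectors therefore has zero diagonal $p\times p$ blocks, and triangular off-diagonal blocks with nonzero diagonal. It is invertible, which proves (i).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:gen}}]
Assumption~\ref{as2} is a rank condition. So is Assumption~\ref{as3}, which says that \eqref{R} has rank at least $Tn-1$. By Lemma~\ref{lem:gen}, one complex example for each is enough.

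Choose distinct $\mu_1,\dots,\mu_n\in(0,1)$, and apply Lemma~\ref{lem:scalar} to each $J_\nu$ to obtain sequences $\xi^\nu$. The direct sum has $v_j=\alpha_je_\nu$ and $w_j=\gamma_je_\nu$ for $j\in J_\nu$. It satisfies Assumption~\ref{as2} by \eqref{vdm}. From now on let $q<p$, $m=T(2q+1)$ and $d>2m$. Indices $\nu$ are read modulo $d$.

\emph{Step 1: the coupling.} Let $\mathcal E_\nu$ be the space of sequences $\eta_k=(\mu_j^k\beta_j(k),\mu_j^{-k}\delta_j(k))_{j\in J_\nu}$ with $T$-periodic scalar $\beta_j,\delta_j$. Such a sequence is freely specified by $\eta_1,\dots,\eta_T$. Brackets are unchanged when both time indices increase by $T$. By (i), the subspace
\[
\mathcal N_\nu=\{\eta\in\mathcal E_\nu:[\eta_k,\xi^\nu_\ell]=0\text{ for }|k-\ell|<r\}
\]
contains $\xi^\nu$ and has dimension $T(2p-2r+1)=m$. We choose $\eta^{\nu,\nu'}\in\mathcal E_\nu$ for $\nu'\ne\nu$ as follows.
\begin{itemize}
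\item The sequences $\xi^\nu,\eta^{\nu,\nu+2},\dots,\eta^{\nu,\nu+m}$ form a basis of $\mathcal N_\nu$.
\item For $|k-\ell|<r$, we require $[\eta_k^{\nu,\nu+1},\xi_\ell^\nu]=-[\xi_k^{\nu+1},\eta_\ell^{\nu+1,\nu}]=\omega^\ell\,1_{\{k=\ell\}}$. This is possible by (i).
\item All other $\eta^{\nu,\nu'}$ vanish.
\end{itemize}
Since $d>2m$, the unordered pairs $\{\nu,\nu+i\}$ with $1\le i\le m$ are distinct. The choices are thus consistent, and $\eta^{\nu+i,\nu}=0$ for $2\le i\le m$.

For $j\in J_\nu$, let the $e_{\nu'}$-coordinates of $\dot v_j$ and $\dot w_j$ be the sequences $\beta_j$ and $\delta_j$ of $\eta^{\nu,\nu'}$, and let their $e_\nu$-coordinates vanish. The linearization of \eqref{S} then has zero diagonal, and its entry $(\nu',\nu)$ is
\[
[\eta_k^{\nu,\nu'},\xi_\ell^\nu]+[\xi_k^{\nu'},\eta_\ell^{\nu',\nu}]=0,\qquad|k-\ell|<r.
\]
Lemma~\ref{lem:curve} provides a curve of parameters with this derivative.

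\emph{Step 2: the limiting system.} Let $g\in\bC^{Tn}$ act on $\mathcal E_\nu$ by multiplying the Fourier coefficients $\beta_{ja}$ and $\delta_{j,a-1}$ by $g_{ja}$. Put
\[
R_h(\eta,\eta')=\frac1T\sum_{s=1}^T\omega^{-s}[\eta_{s+h},\eta'_s]
=\sum_{j\in J_\nu}\sum_a\big(z_{ja}^h\beta_{ja}\delta'_{j,a-1}-z_{j,a-1}^{-h}\delta_{j,a-1}\beta'_{ja}\big).
\]
Along the curve, divide the off-diagonal entries of \eqref{R} by $t$ and let $t\to0$. The system converges to
\begin{equation}\label{limit}
R_h(\xi^\nu,g\xi^\nu)=0,\qquad R_h(\eta^{\nu,\nu'},g\xi^\nu)+R_h(g\xi^{\nu'},\eta^{\nu',\nu})=0,\qquad|h|<r,\ \nu\ne\nu'.
\end{equation}
Rank is lower semicontinuous, so it suffices to show that \eqref{limit} forces $g$ to be constant.

\emph{Step 3: solving it.} The diagonal equations and those with $\nu'=\nu+2,\dots,\nu+m$ give $R_h(\eta,g\xi^\nu)=0$ for all $\eta\in\mathcal N_\nu$ and $|h|<r$. Take $\eta$ supported on the residue class of $k$. Then $\eta_k$ is an arbitrary vector whose brackets vanish on
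\[
Y_k=\operatorname{span}\{\xi^\nu_s:|s-k|<r\}.
\]
The bracket is nondegenerate, so $(g\xi^\nu)_\ell\in Y_k$ whenever $|k-\ell|<r$.

Now let $k$ increase from $\ell-r+1$ to $\ell+r-1$. Initially $(g\xi^\nu)_\ell$ is a combination of $\xi^\nu_{\ell-2r+2},\dots,\xi^\nu_\ell$. The spaces $Y_k$ and $Y_{k+1}$ together involve $2r\le2p$ consecutive vectors, which are independent. Each step thus removes the earliest vector from the combination. We end with $(g\xi^\nu)_\ell=\lambda(\ell)\xi_\ell^\nu$ for a $T$-periodic $\lambda$, that is,
\[
g_{ja}\alpha_{ja}=(\lambda\alpha_j)_a,\qquad g_{ja}\gamma_{j,a-1}=(\lambda\gamma_j)_{a-1},\qquad j\in J_\nu.
\]
By (iii), $\lambda$ is a constant $\lambda_\nu$. By (ii), $g_{ja}=\lambda_\nu$ for all $j\in J_\nu$ and all $a$. Finally, \eqref{limit} with $\nu'=\nu+1$ and $h=0$ reads $\lambda_\nu-\lambda_{\nu+1}=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:fin}}]
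Part (a) follows from Propositions \ref{pr:alg} and \ref{pr:gen}.

For (b), discard a null set so that $(\phi,\Lambda)$ are local coordinates, the $\Sigma_k$ are invertible, and Assumptions \ref{as1} and \ref{as2} hold. We may also assume that the derivative of the analytic map $(\phi,\Lambda)\mapsto(\pG(h))_{h\ge0}$ has locally constant rank. Finitely many components attain this rank, and the others are locally constant on their level sets. By the constant rank theorem, a nonzero vector in the kernel of the derivative yields the required curve. The vector may be complex, since the derivative is real. By Remark~\ref{rem:innov}, the curve contains infinitely many structures, whereas there are at most $T$ shifts.

Let $q\ge p$. Take $\dot\phi=0$ and $\dot\Lambda=\cA\operatorname{diag}(s_k\bI)\cA^\top$, where $(s_k)$ is a nonzero periodic sequence with mean zero. This kernel has bandwidth at most $p\le q$. The resulting $\dot\Gamma=\operatorname{diag}(s_k\bI)$ pools to zero.

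Let $q<p$. Consider $\dot v_{ja}=\kappa_{ja}v_{ja}$ and $\dot w_{ja}=-\kappa_{ja}w_{ja}$ with $\kappa_{j0}=0$. There are $(T-1)pd$ unknowns $\kappa_{ja}$. To first order, all products $v_{ja}w_{ja}^\top$ are unchanged, and hence so are \eqref{pool} and the seasonal average of \eqref{S}. The left side of \eqref{S} is an antisymmetric periodic kernel on $|k-\ell|<r$. Its linearization therefore imposes at most
\[
(T-1)\big((r-1)d^2+d(d-1)/2\big)
\]
conditions. This is less than $(T-1)pd$ exactly when $(2r-1)d<2p+1$. So there is a solution $\kappa\ne0$, and Lemma~\ref{lem:curve} turns it into a kernel vector $(\dot\phi,\dot\Lambda)$. If $\dot\phi$ were zero, then $\mu_j^k\dot v_j(k)$ would solve \eqref{hom}, and $\dot v_j$ would be a multiple of $v_j$. Since all $v_{ja}\ne0$ and $\kappa_{j0}=0$, this would force $\kappa=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:low}}]
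\emph{Step 1: the transfer function.} Let $\phi\in\mathcal U$, and let $\Psi(k,s)$ be the impulse response of \eqref{lowrank}, so that $\Gamma(k,\ell)=\sum_s\Psi(k,s)\Psi(\ell,s)^\top$. Put $G_h=(\Psi(1+h,1),\dots,\Psi(T+h,T))$ and $G(z)=\sum_{h\ge0}G_hz^h$. Then
\begin{equation}\label{GG}
T\pG(h)=\sum_{m\ge0}G_{m+h}G_m^\top,\qquad h\ge0.
\end{equation}
As in \eqref{F}, $\Psi(k,s)=\sum_j\mu_j^{k-s}v_j(k)t_j(s)^\top$ for $k-s>q-p$, with $T$-periodic $t_j(s)\in\bC^\rho$. Hence
\begin{equation}\label{G}
G(z)=\sum_{j,a}\frac{v_{ja}u_{ja}^\top}{1-z_{ja}z}+\Pi(z),\qquad u_{ja}=\big(\omega^{as}t_j(s)\big)_{s=1}^T\in\bC^{T\rho},
\end{equation}
where $\Pi$ is a polynomial of degree at most $q-p$. For fixed regular $(\mu,v)$, the matrices $B$ correspond bijectively to $G_0,\dots,G_q$, and these to $(t,\Pi)$. So $t$ and $\Pi$ are free parameters.

If $\cV$ is invertible, there is a unique matrix polynomial $D$ of degree at most $Tp$ with $D(0)=\bI$ and $D(1/z_{ja})v_{ja}=0$ for all $j,a$. Then $M=DG$ is a polynomial $\sum_{c=0}^QM_cz^c$. For real parameters, $D$ is real by uniqueness.

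\emph{Step 2: generic properties.} We claim that for almost every $(\phi,B)$,
\begin{itemize}
\item[(1)] Assumption~\ref{as2} holds, and all $u_{ja}^\top u_{j'a'}$ are nonzero;
\item[(2)] $t_1(s),\dots,t_n(s)$ span $\bC^\rho$ for each $s$;
\item[(3)] $(M_0,\dots,M_Q)$ has full column rank.
\end{itemize}
These are rank conditions, once the denominator $\det\cV$ in (3) is cleared. By Lemma~\ref{lem:gen}, one example for each suffices. For (2) this is clear from $n\ge\rho$.

For (1), take $\Pi=0$. Let $t_j(s)$ be one fixed real unit vector when $T$ divides $s$, and zero otherwise. Then $u_{ja}^\top u_{j'a'}=1$. Comparing \eqref{pool} with \eqref{GG} gives
\[
Tw_{ja}=G(z_{ja})u_{ja}=\sum_{j',a'}\frac{v_{j'a'}}{1-z_{ja}z_{j'a'}}.
\]
By Cauchy's determinant, $v\mapsto w$ is a linear bijection. By \eqref{vdm}, both $\cV$ and $\cW$ are thus invertible for $v$ outside a proper algebraic set.

For (3), take $v_j=\alpha_je_\nu$ for $j\in J_\nu$, with all $\alpha_{ja}\ne0$. Then $D$ is diagonal with entries $D_\nu(z)=\prod_{j\in J_\nu}(1-\mu_j^Tz^T)$. Assign a different row $\nu$ to each pair consisting of a column of $G$ and an exponent $c\in\{0,\dots,Q\}$. There are enough rows because $d\ge(Q+1)T\rho$. For $j\in J_\nu$, let $u_{j0}$ be the unit vector of the assigned column. By partial fractions, we can choose nonzero $\alpha_{ja}$ and row $\nu$ of $\Pi$ so that row $\nu$ of $G$ equals $z^c/D_\nu(z)$ in that column and zero elsewhere. The matrix in (3) then contains a permutation matrix of full width. A small perturbation of $v$ makes $(\mu,v)$ regular and preserves the rank.

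\emph{Step 3: rivals.} Take a real parameter satisfying (1)--(3), and a rival with associated process $X'$. Lemma~\ref{lem:rival} applies. By \eqref{YW}, $U'=\cA'X'$ is uncorrelated beyond lag $q$. The coordinates of $U'_k$ therefore lie in the sum of the linear innovation spaces of $U'$ at times $k-q,\dots,k$, each of dimension at most $d$. Choose orthonormal bases of these spaces that are compatible with the shift by $T$, and pad the coefficient matrices with zero columns. This represents the rival in the form \eqref{lowrank} with noise dimension $d$. Since $\phi'$ is causal, \eqref{GG} and \eqref{G} hold for it, with $v'_{ja}=c_{ja}v_{ja}$. In particular, $M'=DG'$ is a polynomial of degree at most $Q$.

Equality of all pooled covariances gives $M'M'^\ast=MM^\ast$ on $|z|=1$. The two matrices have the same range there, so $M'(z)=M(z)O(z)$ for some $O(z)$. By (3), there are real matrices $L_c$ with $L_cM(z)=z^c\bI$. Both $O(z)=L_0M'(z)$ and $z^QO(z)=L_QM'(z)$ are polynomials of degree at most $Q$. Hence $O$ is a real constant, $OO^\top=L_0MM^\ast L_0^\top=\bI$, and $G'=GO$.

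Comparing residues in \eqref{G} yields $c_{ja}u'_{ja}=O^\top u_{ja}$, and therefore
\[
c_{ja}c_{j'a'}\,(u'_{ja})^\top u'_{j'a'}=u_{ja}^\top u_{j'a'}\ne0.
\]
Both scalar products depend on $(a,a')$ only through $a+a'$. Thus $c_{ja}c_{j',a'-1}=c_{j,a-1}c_{j'a'}$, so all ratios $c_{ja}/c_{j,a-1}$ coincide.

Shift the rival and rescale its Floquet solutions so that $c_{ja}\equiv1$ and $\phi'=\phi$, and apply the above to this rival. Fourier inversion of $u'_{ja}=O^\top u_{ja}$ in $a$ shows that $O^\top$ maps $t_j(s)$, placed in block $s$, into block $s$. By (2), $O$ is block diagonal. Hence $\Psi'(k,s)=\Psi(k,s)O_s$ with $O_sO_s^\top=\bI$, and $\Gamma'=\Gamma$.
\end{proof}

The passage to infinite dimension uses the fact that the pooled covariance dominates every season.

\begin{Lem}\label{lem:comp}
Let $d\le\infty$. Let $(\phi^N,\Gamma^N)$ be structures of period at most $T$ with uniformly bounded coefficients, and let $\pG^N(0)$ converge in trace norm. Then a subsequence converges to a structure of period at most $T$. The coefficients converge in the weak operator topology, and each $\Gamma^N(k,\ell)$ converges in trace norm.
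\end{Lem}

\begin{proof}
We may assume that the period is constant and that the coefficients converge weakly. The associated processes are bounded in $L^2$, and
\[
\mathbb E\|(\bI-P_m)X_k^N\|^2\le T\operatorname{tr}\big((\bI-P_m)\pG^N(0)\big).
\]
The right side tends to zero uniformly in $N$ as $m\to d$. By the Cauchy-Schwarz inequality, so does the trace norm of $\Gamma^N(k,\ell)-P_m\Gamma^N(k,\ell)P_m$. Each sequence $\Gamma^N(k,\ell)$ is thus relatively compact, and a diagonal subsequence converges. The limit is a periodic, nonnegative definite kernel with trace class entries, so it belongs to a Gaussian process. Equation \eqref{YW} passes to the limit, because in each product the left factor is bounded and converges weakly, and the right factor converges in norm.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:inf}}]
For two structures, let $\Delta_m$ be the largest operator norm among the differences $P_m(\phi'_{i,k}-\phi_{i,k})P_m$ and $P_m(\Gamma'-\Gamma)(k,\ell)P_m$ with $i\le p$ and $|k|,|\ell|\le m$. Let $\mathcal F_m$ be the set of $\theta\in\Theta$ having a rival whose coefficients have operator norm at most $m$, and whose $\Delta_m$-distance from every shift is at least $1/m$.

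There are finitely many shifts, and $\Delta_m$ increases with $m$. Hence $\bigcup_m\mathcal F_m$ is exactly the set of parameters that are not recoverable. Each $\mathcal F_m$ is closed, by Lemma~\ref{lem:comp} and the continuity of $\Gamma$ in $\theta$. By Baire's theorem, it remains to show that $\mathcal F_m$ has empty interior.

We first approximate a given $\theta$ by parameters that are supported on some $E_N$, $N\ge m$, and are recoverable as models on $E_N$. Replacing each operator $A$ by $P_\rho AP_\rho$ changes $\theta$ arbitrarily little when $\rho$ is large. So we may assume that $\theta$ is supported on $E_\rho$ with $\rho>\max\{m,2T(2q+1)\}$, and that all $\Sigma_s$ are invertible on $E_\rho$.

If $q<p$, take $N=\rho$ and apply Theorem~\ref{th:fin}\,(a). If $q\ge p$, take $N=(Q+1)T\rho$. Write the model on $E_N$ in the form \eqref{lowrank}, with $B_{0,s}=\Sigma_s^{1/2}|_{E_\rho}$ and $B_{i,s}=\psi_{i,s+i}B_{0,s}$. By Proposition~\ref{pr:low}, there are recoverable $(\tilde\phi,\tilde B)$ arbitrarily close to $(\phi,B)$. The same structure is generated by \eqref{model} with
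\[
\tilde\Sigma_s=\tilde B_{0,s}\tilde B_{0,s}^\top,\qquad
\tilde\psi_{i,s+i}=\tilde B_{i,s}(\tilde B_{0,s}^\top\tilde B_{0,s})^{-1}\tilde B_{0,s}^\top.
\]
These operators are close to $\Sigma_s$ and $\psi_{i,s+i}$, since $B_{0,s}$ is injective with range $E_\rho$. For small perturbations the new parameter lies in $\Theta$.

Let $\tilde\theta$ be such an approximation, and let $(\phi',\Gamma')$ be any of its rivals on $\cH$. Since $\Gamma'(k,k)\le T\pG'(0)$, the rival process takes values in $E_N$. Therefore $(P_N\phi'P_N,\Gamma')$ satisfies \eqref{YW} and is a rival on $E_N$, hence a shift. As $N\ge m$, the $\Delta_m$-distance of $(\phi',\Gamma')$ from this shift is zero. Thus $\tilde\theta\notin\mathcal F_m$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Generically, $\theta$ is recoverable, $\phi_{1,1},\dots,\phi_{1,T}$ are distinct, and all $\Sigma_k$ are injective. For $d=\infty$, the last property is dense. It is a $G_\delta$ property because it says that each $e_\nu$ has distance less than $1/m$ from the range of $\Sigma_k$, for all $m$.

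In (a), the structure of $\theta'$ is a shift. Its coefficients have least period $T$, so $T'=T$, and Remark~\ref{rem:innov} gives the rest. In (b), Lemma~\ref{lem:comp} shows that every subsequence has a further subsequence converging to a rival, hence to a shift. This convergence is metrizable for bounded coefficients. The distance to the finite set of shifts therefore tends to zero.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Since \citet{TG}, periodic ARMA models have been known to hide behind stationary ones. How well they hide depends on the dimension. Almost every scalar model shares its pooled covariances with a continuum of others. A generic fPARMA model with $p\ge1$ is determined by finitely many of them, up to a shift, among models of at most the same period and orders. In large finite dimension this remains true precisely when $q<p$.

Two questions are left open. First, for $q<p$, Theorem~\ref{th:fin} does not cover the dimensions $(2p+1)/(2(p-q)-1)\le d\le2T(2q+1)$. The count in part (b) suggests that the true threshold does not depend on $T$. Second, genericity in Theorem~\ref{th:inf} is topological, and the continuity in Corollary~\ref{cor} comes without a rate. Verifiable conditions and convergence rates for $d=\infty$, for instance under the Sobolev-type assumptions of \citet{KP}, would require further arguments.

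\end{document}
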